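\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bclean}{b^{(m)}_{\mathrm{clean}}}
\newcommand{\bmir}{b^{(m)}_{\mathrm{MIR}}}
\newcommand{\bkey}{b^{(m)}_{\mathrm{key}}}
\newcommand{\bsq}{\bar b_{\mathrm{sq}}}
\newcommand{\blog}{\bar b_{\mathrm{log}}}
\newcommand{\Dkey}{\Delta_{\mathrm{key},m}}

\title{Masked-Input Regularization and Memorization:\\ A Short Proof from Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked-input regularization (MIR) trains a model on both clean and randomly masked inputs.
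\citet{xu2026} explain its benefit in a linear model with growing capacity to memorize: clean
training loses the generalizable signal, while MIR keeps it. Their proof treats clean and masked
training, under squared and logistic loss, by four separate arguments. We replace these by one short
argument that compares the two stationarity equations of the objective, and that also gives a
convergence rate. We then derive their monotonicity result from the convexity of the risk along a
ridge path. Together these arguments recover every assertion of their three formal theorems under
the same assumptions.
\end{abstract}

\section{Introduction}

A large model trained repeatedly on a fixed corpus can fit it through features that only identify
individual examples. \citet{xu2026} show experimentally that an auxiliary loss on masked inputs
helps in this regime, and they support the finding with a theorem about a \emph{context-specific
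noise model}. The theorem appears informally in their Section~3.3 and formally as their
Theorems~C.4, C.6 and~C.8.

Most of their proof answers two questions. Where does the coefficient of the generalizable features
go as capacity grows? Why does the gain from masking grow with capacity? For the first, they change
variables by minimum-norm interpolation, solve two quadratic problems in closed form, and bound two
logistic problems using comparison points of diverging margin. For the second, they expand the gain
into rational functions and differentiate. Both questions have shorter answers.

\medskip\noindent
\textbf{Finding 1: One scalar inequality gives all four limits.}
The stationarity equation for the memorization weights forces a vector of residuals to be small.
The stationarity equation for the generalizable weights differs from its limiting form, example by
example, by at most those residuals. Strong convexity then finishes the proof. Clean training is the
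case in which the masked loss has weight zero.

\medskip\noindent
\textbf{Finding 2: The growing gain is a consequence of convexity.}
In the setting of the monotonicity theorem, the gain is $H(t)-H(t+\beta)$, where $H$ is strictly
convex, $\beta>0$ is fixed, and $t$ decreases with capacity.

\medskip\noindent
\textbf{Contributions.}
(i) We give a short, self-contained proof of the three theorems of \citet{xu2026}.
(ii) The same proof bounds the distance to each limit by an explicit multiple of $a_m^{-1/2}$, where
$a_m$ is the least eigenvalue of the Gram matrix of the memorization features.

\section{Setup: Context-Specific Noise and Masked Training}
\label{sec:setup}

\subsection{Data and Margins}

We use the model of \citet{xu2026}, written in terms of margins. All norms are Euclidean. Training
example $i\in\{1,\dots,n\}$ has a label $Y_i\in\{-1,1\}$ and a generalizable feature $S_i\in\R^d$
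with $\|S_i\|\le B$. At model size $m$ it also has a context-specific feature $\phi_i\in\R^m$, and
$G_m=(\phi_i^\top\phi_j)_{i,j\le n}$ denotes the Gram matrix. The pairs $(S_i,Y_i)$ stay fixed as
$m$ grows. They come from a population $(S,Y)$ obeying the same bound $\|S\|\le B$. Put
\[
\mu=\E[YS],\qquad \Sigma=\E[SS^\top],\qquad
\widehat\mu=\frac1n\sum_iY_iS_i,\qquad \widehat\Sigma=\frac1n\sum_iS_iS_i^\top,
\]
and assume $\mu\ne0$. Weights $(w,b)\in\R^m\times\R^d$ give example $i$ the margin $v_i+z_i$, where
\[
v_i=Y_i\phi_i^\top w,\qquad z_i=Y_iS_i^\top b .
\]
The loss at margin $z$ is either $g(z)=\frac12(1-z)^2$ (squared) or $g(z)=\log(1+e^{-z})$ (logistic).

\subsection{Clean and Masked Objectives}

Given a random mask ratio $r\in[0,1]$, let $V_C,V_S$ be independent Bernoulli$(1-r)$ variables. Fix
ridge parameters $\rho_w,\rho_b>0$, and for $\lambda\ge0$ define
\begin{equation}\label{eq:J}
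J_\lambda(w,b)=\frac1n\sum_i\Big\{g(v_i+z_i)+\lambda\,\E\,g(V_Cv_i+V_Sz_i)\Big\}
+\frac{\rho_w}{2n}\|w\|^2+\frac{\rho_b}{2}\|b\|^2 .
\end{equation}
This function is smooth and strongly convex, so it has a unique minimizer. We call the
$b$-coordinate of the minimizer $\bclean$ when $\lambda=0$ and $\bmir$ when $\lambda>0$. Set
\[
\alpha=1+\lambda\E[(1-r)^2],\quad \beta=\lambda\E[r(1-r)],\quad \delta=\alpha+\beta,\quad
\eta=\delta-\frac{\alpha^2}{\delta}=\beta\Big(1+\frac\alpha\delta\Big).
\]
Summing over the four values of $(V_C,V_S)$, the braces in \eqref{eq:J} equal a constant plus
\begin{equation}\label{eq:cases}
\alpha g(v_i+z_i)+\beta g(v_i)+\beta g(z_i).
\end{equation}

\section{Masking in the Large-Capacity Regime}

\textbf{Theorem (Informal; \citealp{xu2026}).}
\emph{As the capacity to memorize grows, clean training sends the generalizable coefficient to zero,
whereas under MIR it has a nonzero limit. When the sample is suitably aligned with the population,
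MIR therefore has smaller validation risk for large models. In an isotropic setting, the gain due to
hiding the context-specific feature increases strictly with model size.}

\medskip
Appendix~\ref{sec:formal} contains the formal statements and the complete proofs.
Table~\ref{tab:compare} shows which steps of the original argument are replaced.

\begin{table}[h]
\centering\small
\caption{Steps of the two proofs.}
\label{tab:compare}
\begin{tabular}{p{0.17\linewidth}p{0.41\linewidth}p{0.32\linewidth}}
\toprule
Claim & \citet{xu2026} & This paper\\
\midrule
Four limits
& Minimum-norm change of variables; two closed-form solutions with operator-norm limits; two
comparisons at diverging margins
& The residual bound \eqref{eq:residual} and the scalar inequality \eqref{eq:key}\\
\addlinespace
Risk improvement
& Continuity, with a commuting-matrix inequality and a Hessian bound
& The same outline, with an inner product and a scalar Taylor bound\\
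\addlinespace
Monotonicity
& Expansion and differentiation of a two-parameter rational function
& Convexity of $(1+x)^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Masked-input regularization}
The model and the theorems are due to \citet{xu2026}, whose proof is the only earlier one we know.
From it we keep the expansion \eqref{eq:cases}, the strongly convex limiting objective for logistic
loss, the outline of the risk comparison, and the reduction of monotonicity to a ridge path in the
eigenbasis of $\Sigma$. What we add is inequality \eqref{eq:key}, which merges the four limits, and
the convexity argument for monotonicity.

\paragraph{Residuals at stationary points}
Deducing small residuals from a first-order condition and a well-conditioned feature matrix is a
familiar step in the study of overparameterized networks \citep{soudry2016,xie2017}. Our bound
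\eqref{eq:residual} is a ridge version of that step. Bounding the distance to the minimizer of a
strongly convex function by its gradient is standard \citep[Section~9.1.2]{boyd2004}.

\paragraph{Memorization and feature noise}
\citet{sagawa2020} and \citet{bayat2024} study linear models that memorize through example-specific
features. \citet{kobak2020} show that many uninformative features act as a ridge penalty, an effect
that reappears in the proof of Theorem~\ref{thm:monotone}. \citet{maaten2013} and \citet{wager2013}
analyze losses averaged over random feature deletion. \citet{huang2026} and \citet{moreira2026}
study the benefits of masking in other tractable models.

\section{Discussion}

The four limits share one cause: large capacity makes the residuals in the memorization equation
small, and these residuals bound the error in the equation for the generalizable weights. The
limitations of the model remain. It is linear, it concerns exact minimizers, and it discards
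context-specific features at validation. As in \citet{xu2026}, monotonicity is proved for a
simplified masked objective; Remark~\ref{rem:full} shows that it can fail for the full one. We do
not claim that the rate $a_m^{-1/2}$ is sharp.

\appendix

\section{Why Stationarity Suffices: Statements and Proofs}
\label{sec:formal}

We work in the setting of Section~\ref{sec:setup}. Theorems~\ref{thm:limits}, \ref{thm:risk}
and~\ref{thm:monotone} are Theorems~C.4, C.6 and~C.8 of \citet{xu2026}, with a rate added to the first.

\begin{assumption}[Growing capacity]\label{ass:capacity}
The least eigenvalue $a_m$ of $G_m$ is positive, and $a_m\to\infty$.
\end{assumption}

\begin{theorem}[Limits of the generalizable coefficient]\label{thm:limits}
Let Assumption~\ref{ass:capacity} hold and let $\beta>0$. According to the loss, let $\bar b$ denote
\[
\bsq=\beta(\rho_bI_d+\eta\widehat\Sigma)^{-1}\widehat\mu
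\quad\text{or}\quad
\blog=\operatorname*{arg\,min}_b\Big\{\frac\beta n\sum_i\log\big(1+e^{-Y_iS_i^\top b}\big)
+\frac{\rho_b}2\|b\|^2\Big\}.
\]
For both losses, $\bclean\to0$ and $\bmir\to\bar b$ as $m\to\infty$. More precisely,
\[
\|\bclean\|\le\frac B{\rho_b}\sqrt{\frac{2\rho_w}{a_m}},\qquad
\|\bmir-\bar b\|\le\frac B{\rho_b}\sqrt{\frac{2(1+\lambda)\rho_w}{a_m}} .
\]
Also $\|\blog\|\le\beta B/\rho_b$. If $\widehat\mu\ne0$, then $\widehat\mu^\top\bsq>0$, and both
$\bsq$ and $\blog$ are nonzero.
\end{theorem}

To compare the two methods on new data, we need to say what the memorization weights do there.

\begin{assumption}[Unseen contexts]\label{ass:unseen}
Validation examples have context-specific feature zero. The validation risk is thus
$R(b)=\E(Y-S^\top b)^2=1-2\mu^\top b+b^\top\Sigma b$ for squared loss, and
$R(b)=\E\log(1+e^{-YS^\top b})$ for logistic loss.
\end{assumption}

\begin{theorem}[Lower validation risk under MIR]\label{thm:risk}
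Add Assumption~\ref{ass:unseen} to the hypotheses of Theorem~\ref{thm:limits}, and suppose that
\begin{align}
2\mu^\top\bsq&>\bsq^\top\Sigma\bsq &&\text{for squared loss},\label{eq:csq}\\
\mu^\top\blog&>\tfrac14B^2\|\blog\|^2 &&\text{for logistic loss}.\label{eq:clog}
\end{align}
Then $\Delta_m:=R(\bclean)-R(\bmir)\to R(0)-R(\bar b)>0$, so MIR has strictly smaller risk for all
large $m$. Condition \eqref{eq:csq} holds if $\widehat\mu=\mu$ and $\widehat\Sigma=\Sigma$.
Condition \eqref{eq:clog} holds if $\mu^\top\widehat\mu>0$ and $\beta/\rho_b$ is sufficiently small.
\end{theorem}

The last theorem keeps only the masked term in which $\phi_i$ is hidden and $S_i$ is visible.

\begin{theorem}[Monotonicity in model size]\label{thm:monotone}
Take the squared loss and $\beta>0$, and suppose $G_m=mI_n$, $\widehat\mu=\mu\ne0$ and
$\widehat\Sigma=\Sigma$. Let $\bkey$ be the $b$-coordinate of the minimizer of
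\[
J_{\mathrm{key}}(w,b)=J_0(w,b)+\frac\beta{2n}\sum_i(1-z_i)^2 .
\]
Then $\Dkey:=R(\bclean)-R(\bkey)$ is strictly increasing in $m$. If $\sigma_j$ are the eigenvalues of
$\Sigma$, $\mu_j$ are the coordinates of $\mu$ in a corresponding orthonormal eigenbasis, and
$\kappa_j=\beta\sigma_j/\rho_b$, then
\[
\lim_{m\to\infty}\Dkey=\sum_{\sigma_j>0}\frac{\mu_j^2}{\sigma_j}\,
\frac{\kappa_j(\kappa_j+2)}{(1+\kappa_j)^2}>0 .
\]
\end{theorem}

\begin{remark}\label{rem:full}
One cannot replace $J_{\mathrm{key}}$ by $J_\lambda$ in the monotonicity claim. Take $n=d=1$,
$S=Y=1$, $\phi_1=(1,\dots,1)^\top$, $r=\frac12$, $\lambda=4$ and $\rho_w=\rho_b=10$, so that
$\alpha=2$, $\beta=1$ and $\bsq=\frac3{35}$. At $m=1$ the clean minimizer is $w=b=\frac1{12}$ and the
MIR minimizer is $w=b=\frac15$. Hence $\Delta_1=(\frac{11}{12})^2-(\frac45)^2>0.2$, whereas
$\Delta_m\to1-(\frac{32}{35})^2<0.17$. The proofs do not use this example.
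\end{remark}

\subsection{Proof of Theorem~\ref{thm:limits}}

\begin{proof}
We allow any $\lambda\ge0$. Clean training is the case $\lambda=0$, where $\beta=\eta=0$ and
$\bar b=0$. By its definition, $\bar b$ minimizes the $\rho_b$-strongly convex function
\[
F(b)=\frac1n\sum_i\psi(Y_iS_i^\top b)+\frac{\rho_b}2\|b\|^2,\qquad
\psi(z)=\begin{cases}\frac\eta2z^2-\beta z&\text{(squared loss)},\\
\beta g(z)&\text{(logistic loss)}.\end{cases}
\]
Let $(w,b)$ minimize $J_\lambda$. Write
\[
P_i=\alpha g'(v_i+z_i)+\beta g'(v_i),\qquad Q_i=\alpha g'(v_i+z_i)+\beta g'(z_i)
\]
for the partial derivatives of \eqref{eq:cases} in $v_i$ and $z_i$. Stationarity reads
\begin{equation}\label{eq:stat}
\rho_ww=-\sum_iP_iY_i\phi_i,\qquad \rho_bb=-\frac1n\sum_iQ_iY_iS_i .
\end{equation}
Since $\frac{\rho_w}{2n}\|w\|^2\le J_\lambda(w,b)\le J_\lambda(0,0)\le1+\lambda$, the first equation gives
\begin{equation}\label{eq:residual}
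a_m\sum_iP_i^2\le\Big\|\sum_iP_iY_i\phi_i\Big\|^2=\rho_w^2\|w\|^2\le2n(1+\lambda)\rho_w .
\end{equation}
Next,
\begin{equation}\label{eq:key}
|Q_i-\psi'(z_i)|\le|P_i| .
\end{equation}
For squared loss, this holds because $P_i=\delta v_i+\alpha z_i-\delta$ and
$Q_i=\alpha v_i+\delta z_i-\delta$, so that $Q_i-\psi'(z_i)=\frac\alpha\delta P_i$. For logistic
loss, $Q_i-\psi'(z_i)=\alpha g'(v_i+z_i)$ is one of the two nonpositive summands of $P_i$.

By the second equation in \eqref{eq:stat}, $\nabla F(b)=\frac1n\sum_i(\psi'(z_i)-Q_i)Y_iS_i$. Strong
convexity gives $\rho_b\|b-\bar b\|^2\le\nabla F(b)^\top(b-\bar b)$. Hence, by Cauchy--Schwarz,
\eqref{eq:key} and \eqref{eq:residual},
\[
\rho_b\|b-\bar b\|\le\|\nabla F(b)\|\le\frac Bn\sum_i|P_i|
\le B\sqrt{\frac{2(1+\lambda)\rho_w}{a_m}} .
\]
This proves all four limits, with their rates.

Now let $\beta>0$. The matrix $\beta(\rho_bI_d+\eta\widehat\Sigma)^{-1}$ is positive definite, so
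$\widehat\mu\ne0$ implies $\widehat\mu^\top\bsq>0$. For logistic loss, $\nabla F(\blog)=0$ reads
\begin{equation}\label{eq:fixed}
\blog=\frac\beta{\rho_b}\cdot\frac1n\sum_i\frac{Y_iS_i}{1+\exp(Y_iS_i^\top\blog)} .
\end{equation}
Thus $\|\blog\|\le\beta B/\rho_b$, and $\blog=0$ would force $\widehat\mu=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
Both risks are continuous, so Theorem~\ref{thm:limits} gives $\Delta_m\to R(0)-R(\bar b)$. For squared
loss, \eqref{eq:csq} says exactly that this limit is positive. For logistic loss, $g''\le\frac14$
gives $g(z)\le g(0)-\frac z2+\frac{z^2}8$. Therefore
$R(0)-R(b)\ge\frac12\mu^\top b-\frac18B^2\|b\|^2$, which is positive at $\blog$ by \eqref{eq:clog}.

If $\widehat\mu=\mu$ and $\widehat\Sigma=\Sigma$, then $\beta\mu=(\rho_bI_d+\eta\Sigma)\bsq$. Take
the inner product with $\bsq\ne0$ and use $\eta\ge\beta$ to get
$\mu^\top\bsq>\bsq^\top\Sigma\bsq\ge0$. This implies \eqref{eq:csq}.

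As $\kappa:=\beta/\rho_b\to0$ we have $\blog\to0$, so \eqref{eq:fixed} gives
$\blog/\kappa\to\widehat\mu/2$. After division by $\kappa$, the left side of \eqref{eq:clog} tends to
$\mu^\top\widehat\mu/2$ and the right side to $0$. This proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}

\begin{proof}
The minimizer of $J_{\mathrm{key}}$ satisfies \eqref{eq:stat} with $P_i=v_i+z_i-1$ and
$Q_i=P_i+\beta(z_i-1)$. Since $G_m=mI_n$, the inner product of the first equation with $Y_i\phi_i$ is
$\rho_wv_i=-mP_i$. Hence $P_i=t_m(z_i-1)$, where $t_m=\rho_w/(m+\rho_w)$, and the second equation becomes
\[
\rho_bb=s(\mu-\Sigma b),\qquad s=t_m+\beta .
\]
Clean training gives the same equation with $s=t_m$. In the eigenbasis of $\Sigma$, it yields
$\mu_j-\sigma_jb_j=\mu_j/(1+s\sigma_j/\rho_b)$. Cauchy--Schwarz gives $\mu_j^2\le\sigma_j$, so
$\mu_j=0$ whenever $\sigma_j=0$. Completing the square,
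\[
R(b)=1+\sum_{\sigma_j>0}\frac{(\mu_j-\sigma_jb_j)^2-\mu_j^2}{\sigma_j}=1+H(s)-H(0),\qquad
H(s):=\sum_{\sigma_j>0}\frac{\mu_j^2/\sigma_j}{(1+s\sigma_j/\rho_b)^2}.
\]
Thus $\Dkey=H(t_m)-H(t_m+\beta)$. Because $\mu\ne0$, the function $H$ is strictly decreasing and
strictly convex on $[0,\infty)$. By strict convexity, $H(t)-H(t+\beta)$ is strictly decreasing in $t$.
As $t_m$ decreases strictly to $0$, the gain $\Dkey$ increases strictly to $H(0)-H(\beta)>0$, which
is the stated sum.
\end{proof}

\end{document}
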